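# Ambiguity after learning: when knowledge is worse than ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern (2013) measures the ambiguity of an event by the width of an interval derived from weighted regret. After $n$ observations, an agent who began in complete ignorance has ambiguity about $1/(2n)$. Can an agent who began knowing more be left with more ambiguity? For worst-case data there is a dichotomy. If the initial set of measures is log-convex, the ambiguity is less than $1/(2m)$ once every state has been seen $m$ times; otherwise, it can be made to return at bounded intervals forever. For data drawn from a measure in the set, the ambiguity is always $O(1/n)$ in expectation, but correct knowledge can amplify it. With $N$ states, the largest amplification is asymptotically $\sqrt{2N/\pi}$ if the true probabilities are linearly independent over the rationals. For a fair die, it is of order $N$.

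## 1 Introduction

In the approach of Halpern and Leung (2012), an agent puts weights on probability measures, and updates the weights according to how well each measure predicted her observations. Halpern (2013) uses such a weighted set to attach an interval to each event, and reads its width as the event's ambiguity. One of his main arguments for the definition is that the interval narrows as the agent learns. He does not ask how the narrowing depends on what the agent knew at the start. That is the subject of this paper.

It might seem that knowledge can only help. With lower and upper probability, ruling out a measure never widens an interval. But suppose that Alice knows that a coin has bias either $1/3$ or $2/3$, while Bob knows nothing about it. The coin alternates between heads and tails. After $n$ tosses, Bob's ambiguity about heads is less than $1/(2n)$. After every second toss, Alice's two measures again have weight 1, and her ambiguity is back to $1/3$.

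I first determine which agents are like Bob and which are like Alice. Ambiguity vanishes on all sequences with positive limiting frequencies iff the support of the weighted set is *log-convex*, a condition satisfied by both convex sets and exponential families. If the initial weights are all 1, there are no intermediate rates. Either the ambiguity obeys a bound that is the same for all such sets and all state spaces, or it can be made to recur as Alice's does.

Of course, Alice's data would be very unlikely if her knowledge were correct. So suppose that the observations are rolls of an $N$-sided die whose distribution the agent considers possible. Then her expected ambiguity is $O(1/n)$, however irregular her set of measures. Still, it can be much larger than Bob's. The main result of the paper is that, for almost every die, the largest possible ratio is asymptotically $\sqrt{2N/\pi}$. The exceptions are arithmetic in nature, and they include the most familiar case: for a fair die, the ratio can be of order $N$.

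Learning under ambiguity has been studied for other representations by Walley (1996), Marinacci (2002), and Epstein and Schneider (2007). Cattaneo (2013) studies the asymptotics of decisions based on likelihood weights. The technically closest work that I know of is on *sequential normalized maximum likelihood* (SNML) prediction (Takimoto and Warmuth 2000; Rissanen and Roos 2007). Kotłowski and Grünwald (2011) prove that SNML has logarithmic regret for exponential families. On finite state spaces, my first result identifies all the sets for which it has logarithmic regret on sequences with positive frequencies.

The second result rests on a formula relating ambiguity to the covariance that defines degrees of freedom in statistics (Stein 1981; Efron 2004). It is known that constraints can increase degrees of freedom (Kaufman and Rosset 2014; Janson, Fithian, and Hastie 2015). As far as I know, the formula, the sharp bound, and their failure for the fair die are new.

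Section 2 recalls the definitions. Section 3 deals with worst-case observations, Section 4 with random ones, and Section 5 concludes.

## 2 Ambiguity and Likelihood Updating: A Review

Let $S=\{1,\dots,N\}$, where $N\ge2$. Let $\Delta$ be the set of probability measures on $S$, and $\Delta^\circ$ the set of *positive* ones, which give every state positive probability. Logarithms, products, and inequalities of vectors are taken coordinatewise, and $1_i$ is the $i$th unit vector. For a vector $x\ge0$, write $q^x=\prod_iq_i^{x_i}$, with $0^0=1$. Relative entropy is $D(q\|r)=\sum_iq_i\log(q_i/r_i)$.

A weighted set $\mathcal P^+$ is given by a function $\alpha:\Delta\to[0,1]$ with maximum 1. It is *unweighted* if $\alpha$ is the indicator function of a set $\mathcal P$. I assume that $\alpha$ is upper semicontinuous, which follows from Halpern's requirement of weak closedness, and that some positive measure has positive weight. The regret-based likelihood of $E$ is
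$$\mathcal P^+_{reg}(E)=\max_q\alpha(q)\,q(\overline E),$$
and its interval of ambiguity is $[1-\mathcal P^+_{reg}(\overline E),\ \mathcal P^+_{reg}(E)]$.

Suppose that the agent makes observations that she views as independent, and sees state $i$ exactly $c_i$ times. Likelihood updating gives the weights
$$\alpha_c(q)=\alpha(q)q^c/G(c),\qquad\text{where } G(x)=\max_q\alpha(q)q^x.$$
Call a measure attaining $G(x)$ a *leader* at $x$, and let $\hat q(x)$ be one of them. The width of the updated interval is
$$\mathrm{amb}_c(E)=g_c(E)+g_c(\overline E)-1,\qquad\text{where }g_c(E)=\max_q\alpha_c(q)q(E).$$

Let $\mathrm{amb}_c=\max_E\mathrm{amb}_c(E)$ and $W_c=\sum_ig_c(\{i\})-1$. The function $g_c$ is subadditive, and every leader $q$ at $c$ satisfies $q(E)\le g_c(E)\le q(E)+\mathrm{amb}_c(E)$. Hence
$$0\le\mathrm{amb}_c\le W_c\le N\,\mathrm{amb}_c,\qquad 1+W_c=\sum_i\frac{G(c+1_i)}{G(c)}.\tag{1}$$

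For an unweighted set, SNML predicts $i$ with probability $g_c(\{i\})/(1+W_c)$. By telescoping, its log-loss regret on a sequence is the sum of $\log(1+W_c)$ along the sequence.

**Example 2.1.** Complete ignorance is the unweighted set $\Delta$. Let $h(s)=(s+1)^{s+1}/s^s$. If $k$ of $n$ observations fall in $E$, then maximizing $x^{k+1}(1-x)^{n-k}$ shows that $g_c(E)=h(k)/h(n)$. Since $\log h(s)=1+\int_s^{s+1}\log x\,dx$, concavity of the logarithm gives
$$e\sqrt{s(s+1)}\le h(s)\le e(s+1/2).\tag{2}$$
Thus $2n\,\mathrm{amb}_c(E)<1$, and $2n\,\mathrm{amb}_c(E)\to1$ if $k$ and $n-k$ both tend to infinity. ∎

## 3 Characterizing the Sets That Resolve Ambiguity

A sequence of observations is *balanced* if its relative frequencies converge to a positive measure. Say that $\mathcal P^+$ *resolves ambiguity* if $\mathrm{amb}_c\to0$ along every balanced sequence. Some such restriction is natural: an agent who knows only that $q_1=1/2$, and sees only state 1, learns nothing about the other states.

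The *support* $K$ of $\mathcal P^+$ is the closure of the set of positive measures with positive weight. Once every state has been seen, all measures outside $K$ have weight 0. Call $K$ *log-convex* if
$$\text{for all }q,r\in K,\text{ there is some }s\in K\text{ with }s\ge\sqrt{qr}.$$
Convex sets are log-convex, since we can take $s=(q+r)/2$. So are closures of exponential families, since normalizing $\sqrt{qr}$ only increases it. For a coin, the log-convex supports are the intervals.

**Theorem 3.1.** *A weighted set resolves ambiguity iff its support $K$ is log-convex. Moreover, if the set is unweighted, then the following hold.*

*(a) If $K$ is log-convex and all $c_i>0$, then*
$$\mathrm{amb}_c<\frac1{2t},\qquad\text{where }t=\min_i\frac{c_i}{\hat q_i(c)}\ \ge\ \min_ic_i.$$

*(b) If $K$ is not log-convex, then there are $\epsilon>0$, $L$, and a balanced sequence on which $\mathrm{amb}_c\ge\epsilon$ at least once in every $L$ consecutive steps.*

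Under complete ignorance $t=n$, so the constant in (a) is optimal. By (1), SNML has regret $O(\log n)$ on every balanced sequence in case (a), and linear regret on some balanced sequence in case (b).

The proof uses three lemmas, and the following case of the Ioffe–Tikhomirov theorem (Zălinescu 2002, Theorem 2.4.18). If $C\subseteq\Delta^\circ$ is compact and $\beta$ is upper semicontinuous, then the subgradients of $x\mapsto\max_{s\in C}(\beta(s)+x\cdot\log s)$ are the convex combinations of the vectors $\log s$ for which $s$ attains the maximum.

I do not claim the first lemma as new. It is a version of the link between log-convexity and uniqueness found in Nash bargaining by Qin, Shi, and Tan (2015), and an analogue of the Bunt–Motzkin theorem (see Bauschke, Macklem, and Wang 2010). I prove the form that I need.

**Lemma 3.2.** *$K$ is log-convex iff, for each $u\in\Delta^\circ$, the function $s\mapsto s^u$ has a unique maximizer in $K$.*

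**Proof:** Maximizers are positive. If $q\ne r$ are both maximizers, then $\sum_i\sqrt{q_ir_i}<1$, so a measure $s\ge\sqrt{qr}$ would have $s^u>q^u$. Thus $K$ is not log-convex.

Conversely, suppose that maximizers are unique. Then
$$F(x)=\max_{s\in K}x\cdot\log s$$
is differentiable for $x>0$, and its gradient is the logarithm of the maximizer. Let $q,r\in K$ be positive and let $y=\log\sqrt{qr}$, so that $F(x)\ge x\cdot y$. For $\epsilon>0$, the function $F(u)-u\cdot y-\epsilon\sum_i\log u_i$ attains its minimum over $\Delta^\circ$ at some $u$. If $s$ is the maximizer for this $u$, then $\log s_i-y_i-\epsilon/u_i$ is independent of $i$. Averaging with weights $u_i$ shows that it equals $F(u)-u\cdot y-N\epsilon\ge-N\epsilon$. Hence $s\ge e^{-N\epsilon}\sqrt{qr}$. By compactness, we can let $\epsilon\to0$ and then pass to arbitrary $q,r\in K$. ∎

The next lemma says that an agent whose weights fall off as fast as those of an ignorant agent with $t$ observations obeys the same bound.

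**Lemma 3.3.** *Suppose that $t>0$, $q\in\Delta$, and $\alpha_c(r)\le e^{-tD(q\|r)}$ for all $r$. Then $\mathrm{amb}_c<1/(2t)$.*

**Proof:** Merging the states within $E$ and within $\overline E$ does not increase $D$. So the maximization in Example 2.1 gives $g_c(E)\le h(tq(E))/h(t)$, and similarly for $\overline E$. By (2),
$$\mathrm{amb}_c(E)\le\frac{t+1}{\sqrt{t(t+1)}}-1<\frac1{2t}.\qquad∎$$

The last lemma says that a serious rival to the leader can always be turned into ambiguity by a few more observations.

**Lemma 3.4.** *For all $\beta,\delta\in(0,1)$, there are $k$ and $\epsilon>0$ with the following property. If $\alpha_c(r)\ge\beta$ and $\|r-\hat q(c)\|_1\ge\delta$, then some sequence of fewer than $k$ further observations makes the ambiguity at least $\epsilon$.*

**Proof:** Let $q=\hat q(c)$ and $\rho=\sqrt{1-\delta^2/4}$. By Cauchy–Schwarz, $\sum_i\sqrt{q_ir_i}\le\rho$. Choose $k$ with $\rho^k\le\beta/2$, and $\epsilon$ with $(1+N\epsilon)^k<1+\beta/2$.

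Following Shtarkov (1987), sum $G(c+y)/G(c)$ over all sequences of $k$ observations, where $y$ is the count vector of the sequence. If the conclusion fails, then by (1) the sum is at most $(1+N\epsilon)^k$. But each term is at least
$$\max(q^y,\beta r^y)\ge q^y+\beta r^y-\sqrt{q^yr^y}.$$
So the sum is at least $1+\beta-\rho^k$, a contradiction. ∎

**Proof of Theorem 3.1:** First suppose that $K$ is log-convex and that the frequencies $c/n$ converge to $u\in\Delta^\circ$. Let $q$ be the unique maximizer given by Lemma 3.2, and $U$ an open neighborhood of $q$. Some positive $s$ with $\alpha(s)>0$ satisfies $s^u>\sup_{r\in K\setminus U}r^u$. By uniform continuity, there is a $\kappa<1$ such that $\alpha_c(r)\le\kappa^n/\alpha(s)$ for all $r\notin U$ and all large $n$. Hence $\limsup g_c(E)\le q(E)$ for every $E$, and $\mathrm{amb}_c\to0$.

For (a), let $q=\hat q(c)$ and let $r\in K$ be positive. For $\lambda=1/2,1/4,\dots$, repeated use of log-convexity gives $s\in K$ with $s=q^{1-\lambda}r^\lambda+w$ and $w\ge0$. Since $s$ has total mass 1,
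$$\sum_iw_i=\lambda D(q\|r)+O(\lambda^2).$$
Since $q$ is a leader,
$$\begin{aligned}0\ge c\cdot\log(s/q)&=\lambda\log\alpha_c(r)+\sum_i\frac{c_iw_i}{q_i}+O(\lambda^2)\\&\ge\lambda\big(\log\alpha_c(r)+tD(q\|r)\big)+O(\lambda^2).\end{aligned}$$
Letting $\lambda\to0$ gives $\alpha_c(r)\le e^{-tD(q\|r)}$. All other measures have weight 0, so Lemma 3.3 applies.

Now suppose that $K$ is not log-convex, and allow arbitrary weights. By Lemma 3.2, some $u\in\Delta^\circ$ has two maximizers $q\ne r$. Let $y=\log\sqrt{qr}$. Then $F(x)\ge x\cdot y$, with equality at $u$.

The convex functions $\Phi_n(x)=n^{-1}\log G(nx)$ increase to $F$ on the open positive orthant, so they converge locally uniformly. Fix a closed ball around $u$ in this orthant. For $x$ in the ball, every leader $s$ at $nx$ satisfies $x\cdot\log s\ge\Phi_1(x)$. So all these leaders lie in one compact set $C\subseteq\Delta^\circ$.

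Let $u_n$ minimize $\Phi_n(x)-x\cdot y+\|x-u\|_2^2$ on the ball. Then $u_n\to u$, and for large $n$, the vector $y-2(u_n-u)$ is a subgradient of $\Phi_n$ at $u_n$. It is therefore a convex combination of logarithms of leaders at $nu_n$. Since $\sum_ie^{y_i}<1$, the vector $y$ is at positive distance from $\log C$. It follows that, for some $\delta\in(0,1)$ and all large $n$, there are two leaders at $nu_n$ whose $\ell_1$ distance is at least $2\delta$.

Round $nu_n$ up to an integer vector $c$. Since $G(c)\le G(nu_n)$, both of these measures have $\alpha_c$-weight at least $\beta=\min_{s\in C}\prod_is_i$. One of them is at distance at least $\delta$ from $\hat q(c)$. By Lemma 3.4, there is a count vector $c^{(n)}=nu_n+O(1)$ with ambiguity at least $\epsilon$, where $\epsilon$ does not depend on $n$.

For large $j$, the vectors $c^{(2^j)}$ increase coordinatewise. Join them by lattice paths that stay within bounded distance of the connecting segments. This gives a balanced sequence on which the ambiguity does not vanish. In the unweighted case, $\Phi_n=F$ and $u_n=u$, so we can use the vectors $c^{(jk)}$ instead, for a large constant $k$. This proves (b). ∎

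Halpern (2013) shows that each regret-based likelihood $f$ has a maximal representation, given by
$$\alpha(q)=\max\{\beta:\beta q(\overline E)\le f(E)\text{ for all }E\}.$$
This representation learns essentially as fast as complete ignorance, whatever is observed.

**Proposition 3.5.** *If $f(S\setminus\{i\})>0$ for all $i$, then the maximal representation of $f$ satisfies $\mathrm{amb}_c<1/(2(n-1))$ after any $n\ge2$ observations.*

**Proof:** Let $q$ be a leader, $\alpha_c(r)>0$, and $0<\lambda<1$. Put $\rho=\sum_iq_i^{1-\lambda}r_i^\lambda$ and $s=q^{1-\lambda}r^\lambda/\rho$. A geometric mean of $\alpha(q)q$ and $\alpha(r)r$ is dominated by the corresponding arithmetic mean, so $\alpha(s)\ge\rho\,\alpha(q)^{1-\lambda}\alpha(r)^\lambda$. Thus
$$1\ge\alpha_c(s)\ge\rho^{1-n}\alpha_c(r)^\lambda.$$
As $\lambda\to0$, we have $\rho^{1/\lambda}\to e^{-D(q\|r)}$. Now apply Lemma 3.3 with $t=n-1$. ∎

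The same $f$ also has a finite representation in which at least two positive measures have positive weight. Such a support is not log-convex, since a unique maximizer would depend continuously on $u$, and so be constant. Thus an agent's likelihoods do not determine whether she resolves ambiguity.

## 4 Amplification of Ambiguity by Correct Knowledge

Now let the observations be drawn independently from $p\in\Delta^\circ$, and let $C_n$ be the count vector after $n$ of them. The agent starts with a closed unweighted set $\mathcal P$ that contains $p$. Fix an event $E\ne\emptyset,S$, and define
$$A_n=\frac{2n}{T}\sum_{m=n}^{n+T-1}\mathbb E\,\mathrm{amb}_{C_m}(E),\qquad T=\lceil n^{1/4}\rceil.$$
The short average smooths out effects such as the parity of $n$.

By Example 2.1, $A_n\to1$ under complete ignorance, so $A_n$ compares the agent with one who knew nothing. If the support is log-convex, then $\limsup A_n\le1$, because in Theorem 3.1(a), $t/n$ is close to 1 except with exponentially small probability. Let
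$$\Gamma(p,E)=\sup_{\mathcal P\ni p}\ \limsup_{n\to\infty}A_n.$$
Call $p$ *generic* if $p_1,\dots,p_N$ are linearly independent over the rationals. Almost every $p$ is generic.

**Theorem 4.1.**

*(a) For every $p$, we have $\Gamma(p,E)\le4(N-1)$.*

*(b) There are numbers $\epsilon_N\to0$ such that, for every generic $p$ and every $E$,*
$$(1-\epsilon_N)\sqrt{2N/\pi}\ \le\ \Gamma(p,E)\ \le\ \sqrt{2N/\pi}+2.$$

*(c) If $p$ is uniform, then*
$$\Gamma(p,E)\ge\frac{\sqrt3}{2\pi}\min\{|E|,\,|\overline E|,\,\lfloor N/3\rfloor\}.$$

I begin with some notation. Let $\langle x,y\rangle=\sum_ix_iy_i/p_i$, with associated norm $\|\cdot\|$. Let $H=\{x:\sum_ix_i=0\}$, a space of dimension $d=N-1$. Then $(C_n-np)/\sqrt n$ converges in distribution to a standard Gaussian vector $Z$ in $H$.

Since the set is unweighted, multiplying $x$ by a positive constant does not change its leaders. A leader $q$ at $u\in\Delta$ satisfies $D(u\|q)\le D(u\|p)\le\|u-p\|^2$. By Pinsker's inequality,
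$$\|q-p\|=O(\|u-p\|).\tag{3}$$
For all $u$ and $q$ near $p$, Taylor's theorem gives
$$D(u\|q)=\tfrac12\|u-q\|^2+O(\|u-p\|^3+\|q-p\|^3).\tag{4}$$
So the constant in (3) can be taken to be $2+o(1)$ as $u\to p$.

Part (a) follows from (1) and the next lemma.

**Lemma 4.2.** *We have $\limsup_n n\,\mathbb EW_{C_n}\le2(N-1)$ and $\mathbb E[\,\|C_n-np\|^2\,W_{C_n}]=O(1)$.*

**Proof:** Since $G(c+1_i)\le G(c)\,\hat q_i(c+1_i)$, we have $W_c\le\sum_i(\hat q_i(c+1_i)-p_i)$. Also,
$$\Pr(C_n=c-1_i)=\frac{c_i}{(n+1)p_i}\Pr(C_{n+1}=c).$$
Let $U=C_{n+1}/(n+1)$ and $Q=\hat q(C_{n+1})$. It follows that, for every function $\gamma\ge0$,
$$\mathbb E[\gamma(C_n)W_{C_n}]\le\mathbb E\sum_i\frac{U_i}{p_i}\,\gamma(C_{n+1}-1_i)\,(Q_i-p_i).$$
If $\gamma=1$, the right side is $\mathbb E\langle U-p,Q-p\rangle$. This is at most $(2+o(1))\,\mathbb E\|U-p\|^2$, and $\mathbb E\|U-p\|^2=(N-1)/(n+1)$.

Next take $\gamma(c)=\|c-np\|^2/n$, and put $Y=\sqrt n\,\|U-p\|$. The coefficient of $Q_i-p_i$ is $Y^2+O((1+Y^3)/\sqrt n)$. The term $Y^2$ contributes nothing, since $\sum_i(Q_i-p_i)=0$. By (3), the rest contributes $O(\mathbb E[Y+Y^4]/n)=O(1/n)$. ∎

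Part (b) depends on a formula for $A_n$ that requires no regularity of $\mathcal P$. Put $\theta=p(E)$ and
$$v=\sqrt{\theta(1-\theta)}\,\big(p(\cdot\mid E)-p(\cdot\mid\overline E)\big).$$
This is a unit vector in $H$. For $z\in H$, write $z_E=\langle z,v\rangle=z(E)/\sqrt{\theta(1-\theta)}$ and $z_\perp=z-z_Ev$.

Let $K_n=\sqrt n(\mathcal P-p)$, and let $\Pi_n(z)$ be a point of $K_n$ nearest to $z$. For almost every $z$ this point is unique, and is the gradient of the convex function
$$\phi_n(z)=\tfrac12\|z\|^2-\tfrac12\mathrm{dist}(z,K_n)^2=\max_{w\in K_n}\big(\langle z,w\rangle-\tfrac12\|w\|^2\big).$$

**Proposition 4.3.** *If $p$ is generic, then $A_n=\mathbb E[Z_E\,\Pi_n(Z)_E]+o(1)$.*

Thus, in the Gaussian approximation, $A_n$ is the regression coefficient of the agent's best estimate of $p(E)$ on the observed frequency of $E$. The idea of the proof is that ambiguity is nearly a second difference of the maximized log-likelihood. That function can have creases, and it is sampled only at lattice points. Genericity ensures that the lattice does not stay aligned with the creases.

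**Proof:** Fix $M\ge1$. Implicit constants may depend on $p$ and $M$, and $n$ is assumed large. For $x\in H$ with $\|x\|=O(\sqrt n)$, let
$$F_n(x)=\max_{q\in\mathcal P}\ (np+x)\cdot\log(q/p).$$
By (3), the leaders at these points are within $O(n^{-1/2})$ of $p$. So $F_n$ is convex, with Lipschitz constant $O(n^{-1/2})$. For any two such leaders $q,r$ and any $\xi\in\mathbb R^N$,
$$\xi\cdot\log(r/q)=\langle\xi,r-q\rangle+O(\|\xi\|\,\|r-q\|\,n^{-1/2}).\tag{5}$$

Let $a=p(\cdot\mid E)-p$ and $b=p(\cdot\mid\overline E)-p$. These are multiples of $v$, and
$$\theta a+(1-\theta)b=0,\qquad\theta\|a\|^2+(1-\theta)\|b\|^2=1.\tag{6}$$
The second difference that we need is
$$J_n(x)=\theta F_n(x+a)+(1-\theta)F_n(x+b)-F_n(x).$$

*Step 1: bounding the creases.* The lattice $\Lambda=H\cap\mathbb Z^N$ has basis $1_1-1_i$, for $i=2,\dots,N$. Tile $H$ by *cells*, the lattice translates of the half-open parallelepiped spanned by this basis, and let $V$ be the volume of a cell. Let $\mathcal B$ consist of the cells that meet the ball $\|x\|\le2M\sqrt n$.

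For a cell $B$, let $B^+$ be its closed neighborhood of radius $1+\max_{\xi\in\Delta}\|\xi-p\|$. Let $\omega_B$ be the diameter of the set of subgradients of $F_n$ on $B^+$. I claim that
$$\sum_{B\in\mathcal B}\omega_B=O(n^{d/2-1}).\tag{7}$$

Let $\rho$ be the diameter of $B^+$. Choose orthogonal vectors $w_1,\dots,w_d\in H$ of length $2\rho\sqrt d$, and put
$$\sigma(x)=\sum_k\big(F_n(x+w_k)+F_n(x-w_k)-2F_n(x)\big).$$
Given $x\in B$, subtract from $F_n$ a supporting affine function at $x$. The result is nonnegative, and is at most $\sigma(x)$ at each point $x\pm w_k$. By convexity, it is at most $\sigma(x)$ on the ball of radius $2\rho$ around $x$. So its subgradients on $B^+$ have norm at most $\sigma(x)/\rho$, and $\omega_B\le2\sigma(x)/\rho$.

Now integrate $\sigma$ over a cube of side $O(\sqrt n)$ that contains all the cells of $\mathcal B$ and has edges parallel to the $w_k$. Along a line parallel to $w_k$, the integral of the $k$th term telescopes, leaving $O(n^{-1/2})$. The total is $O(n^{(d-1)/2}n^{-1/2})$, which proves (7).

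*Step 2: ambiguity as a second difference.* Suppose that $c=mp+x$ is a count vector, where $n\le m<n+T$ and $x\in B\in\mathcal B$. Put $\eta=\omega_Bn^{-1/4}$. I claim that
$$\mathrm{amb}_c(E)=J_n(x)+O(\eta).\tag{8}$$

Let $\mathcal L$ be the set of leaders at the points $np+x'$ with $x'\in B^+$. A leader $r$ gives the subgradient $\xi\mapsto\xi\cdot\log(r/p)$, so by (5), $\mathcal L$ has diameter $O(\omega_B)$. If $\xi\in\Delta\cup\{0\}$ has total mass $|\xi|$, then $c+\xi$ is a multiple of $np+x'$, where
$$x'=\frac{n}{m+|\xi|}\,(x+\xi-|\xi|p)\in B^+.$$
So $\mathcal L$ contains all leaders at $c+\xi$. In particular, it contains $q=\hat q(c)$.

It also contains any measure $r$ that attains $g_c(E)$. To see this, take $\xi=r(\cdot\mid E)$ and use the inequality of arithmetic and geometric means, as in the EM algorithm. For all $s\in\mathcal P$,
$$\frac{s^{c+\xi}}{r^{c+\xi}}\le\frac{s^c\,s(E)}{r^c\,r(E)}\le1,$$
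so $r$ is a leader at $c+\xi$. The same holds for $\overline E$.

For $r\in\mathcal L$, let $\ell(r)=(np+x)\cdot\log(r/q)$. Since $\langle p,r-q\rangle=0$ and $m-n<T$, (5) gives
$$\log\alpha_c(r)=\ell(r)+O(\eta).$$
The left side is at most 0. If $r$ is a leader at $np+x'$, then $\ell(r)\ge(x-x')\cdot\log(r/q)\ge-O(\omega_B)$. So both $\ell(r)$ and $\log\alpha_c(r)$ are $O(\omega_B)$. Using $\omega_B=O(n^{-1/2})$, the identity $\theta\langle a,r-q\rangle=r(E)-q(E)$, and (5), we get
$$\begin{aligned}\alpha_c(r)r(E)&=r(E)+\theta\ell(r)+O(\eta)\\&=q(E)+\theta\,(np+x+a)\cdot\log(r/q)+O(\eta).\end{aligned}$$

Let $\lambda$ be the affine function $\lambda(x')=(np+x')\cdot\log(q/p)$. Maximizing each of $\alpha_c(r)r(E)$, $\alpha_c(r)r(\overline E)$, and $\log\alpha_c(r)$ over $\mathcal L$ gives
$$\begin{aligned}g_c(E)&=q(E)+\theta\,(F_n-\lambda)(x+a)+O(\eta),\\ g_c(\overline E)&=q(\overline E)+(1-\theta)(F_n-\lambda)(x+b)+O(\eta),\\ 0&=(F_n-\lambda)(x)+O(\eta).\end{aligned}$$
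Add the first two equations and subtract the third. The terms in $\lambda$ cancel by (6), and (8) follows.

*Step 3: averaging over the lattice.* Fix a smooth function $\chi:H\to[0,1]$ that is 1 on the unit ball and 0 outside the ball of radius 2. Let $X_m=C_m-mp$. By Lemma 4.2, inserting the factor $\chi(X_m/(M\sqrt n))$ in the definition of $A_n$ changes it by at most a constant times $M^{-2}$, where the constant does not depend on $M$. Call the modified quantity $A_n'$.

The vector $X_m$ lies in the coset $\Lambda+m(1_1-p)$, which has exactly one point $x_{B,m}$ in each cell $B$. Let $\varphi$ be the density of $Z$. The local limit theorem for the multinomial distribution gives
$$\Pr(X_m=x_{B,m})=Vn^{-d/2}\big(\varphi(x_{B,m}/\sqrt n)+o(1)\big),$$
uniformly for $B\in\mathcal B$ and $n\le m<n+T$.

In the basis of $\Lambda$, the vector $1_1-p$ has coordinates $(p_2,\dots,p_N)$. Since $p$ is generic, $1,p_2,\dots,p_N$ are linearly independent over the rationals. So by Weyl's (1916) theorem, the fraction of the $T$ points $x_{B,m}$ that fall in a given box within $B$ tends to the relative volume of the box, uniformly in the starting index.

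On $B$, both $J_n$ and its Lipschitz constant are $O(\omega_B)$. Dividing $B$ into small boxes therefore gives, uniformly in $B$,
$$\frac1T\sum_mJ_n(x_{B,m})=\frac1V\int_BJ_n+o(\omega_B).$$
Put $\psi(z)=\chi(z/M)\varphi(z)$. Combining these estimates with (8), and then using (7),
$$\begin{aligned}A_n'&=2n^{1-d/2}\sum_{B\in\mathcal B}\Big(\int_B\psi(x/\sqrt n)J_n(x)\,dx+o(\omega_B)\Big)\\&=2n\int\psi(z)J_n(\sqrt nz)\,dz+o(1).\end{aligned}$$

*Step 4: the Gaussian limit.* If $u=p+z/\sqrt n$, then
$$F_n(\sqrt nz)=nD(u\|p)-n\min_{q\in\mathcal P}D(u\|q).$$
By (3) and (4), this is $\phi_n(z)+o(1)$, uniformly on bounded sets. Change variables to move the second difference onto $\psi$. By (6),
$$2n\big(\theta\psi(z-a/\sqrt n)+(1-\theta)\psi(z-b/\sqrt n)-\psi(z)\big)\to\partial_v^2\psi(z)$$
uniformly. Hence $A_n'=\int\phi_n\,\partial_v^2\psi+o(1)$.

Since $0\le\phi_n(z)\le\|z\|^2/2$, the integral tends to $\int\phi_n\,\partial_v^2\varphi$ as $M\to\infty$, uniformly in $n$. Finally, integration by parts gives
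$$\int\phi_n\,\partial_v^2\varphi=\int(\partial_v\phi_n)\,z_E\,\varphi=\mathbb E[Z_E\,\Pi_n(Z)_E].\qquad∎$$

**Proof of Theorem 4.1(b):** Since $0\in K_n$, we have $\|\Pi_n(Z)-Z\|\le\|Z\|\le|Z_E|+\|Z_\perp\|$. Thus
$$\mathbb E[Z_E\,\Pi_n(Z)_E]\le2\,\mathbb EZ_E^2+\mathbb E|Z_E|\ \mathbb E\|Z_\perp\|\le2+\sqrt{2N/\pi}.$$

For the lower bound, let $\tau=\sqrt N-N^{1/4}$ and $n_k=(k!)^4$. Take
$$\mathcal P=\{p\}\cup\bigcup_{k\ge k_0}\{p+w/\sqrt{n_k}:\ w\in H,\ |w_E|=\tau,\ \|w\|\le k\},$$
where $k_0$ is large enough that $\mathcal P\subseteq\Delta$. This set is closed. In $K_{n_k}$, the pieces with index greater than $k$ lie within distance $1/k$ of 0, and those with smaller index lie at distance at least $\tau k^2$. So $\Pi_{n_k}(Z)$ converges almost surely to the point of $\{0\}\cup\{w:|w_E|=\tau\}$ nearest to $Z$.

It follows that $Z_E\,\Pi_{n_k}(Z)_E$ converges to either 0 or $\tau|Z_E|$. The limit is $\tau|Z_E|$ whenever $\|Z_\perp\|>\tau$, since then $(|Z_E|-\tau)^2<\|Z\|^2$. By Proposition 4.3, dominated convergence, and independence,
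$$\lim_kA_{n_k}\ge\tau\sqrt{2/\pi}\ \Pr(\|Z_\perp\|>\tau).$$
Here $\|Z_\perp\|^2$ is chi-squared with $N-2$ degrees of freedom. So the probability depends only on $N$, and tends to 1 as $N\to\infty$. ∎

The set just constructed is tuned to a sparse sequence of times. A much simpler set achieves half the amplification at all large times.

**Example 4.4.** Let $p$ be generic, and let $\mathcal P=\{q\in\Delta:\|(q-p)_\perp\|\le|(q-p)_E|\}$. The agent knows that, if the die deviates from $p$, then at least half of the squared deviation shows up in the probability of $E$. Projecting onto this double cone gives
$$\lim_nA_n=\mathbb E\Big[|Z_E|\max\Big(|Z_E|,\frac{|Z_E|+\|Z_\perp\|}{2}\Big)\Big].$$
This exceeds 1 for every $N\ge3$, and is asymptotic to $\sqrt{N/(2\pi)}$. ∎

With a fair die, the lattice can stay on the creases, because two faces can have exactly the same count.

**Proof of Theorem 4.1(c):** Let $k$ be the minimum in the statement. Choose $k$ disjoint triples $(i,j,l)$ of states with $i\in E$ and $j\notin E$. Let $\mathcal P$ consist of the measures such that

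- each triple has total probability $3/N$;
- in each triple, at least one of $i$ and $j$ has probability $1/N$;
- each state outside the triples has probability $1/N$.

This set is closed and contains $p$. The likelihood is maximized separately on each triple. If $c_i=c_j>0$, then one maximizer on the triple is
$$(q_i,q_j,q_l)=\frac1N\Big(\frac{2c_i}{c_i+c_l},\ 1,\ \frac{2c_l}{c_i+c_l}\Big),$$
and another is obtained by interchanging $q_i$ and $q_j$. Any two leaders $q,r$ satisfy $\mathrm{amb}_c(E)\ge q(E)-r(E)$. Break all these ties in favor of $E$ to get $q$, and against $E$ to get $r$. Then
$$\mathrm{amb}_c(E)\ge\sum_{(i,j,l):\ c_i=c_j>0}\frac{|c_i-c_l|}{N(c_i+c_l)}.$$

Now let $c=C_n$. The variables $c_i-c_j$ and $(c_i+c_j)/2-c_l$ are centered and uncorrelated, with variances $2n/N$ and $3n/(2N)$. By the local limit theorem, $\Pr(c_i=c_j)\sim\sqrt{N/(4\pi n)}$. Conditional on this event, $(c_i-c_l)/\sqrt n$ is asymptotically normal with mean 0 and variance $3/(2N)$, and $N(c_i+c_l)/(2n)\to1$ in probability. By Fatou's lemma,
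$$\liminf_n\ 2n\,\mathbb E\,\mathrm{amb}_{C_n}(E)\ \ge\ k\sqrt{\frac N{4\pi}}\sqrt{\frac3{\pi N}}\ =\ \frac{\sqrt3}{2\pi}\,k.\qquad∎$$

For large $N$ and $|E|=\lfloor N/2\rfloor$, this exceeds the upper bound in (b). So genericity cannot be dropped from Proposition 4.3.

## 5 Conclusion

Likelihood updating does reduce ambiguity, but how well it does so depends on the shape of what the agent knows. A log-convex set resolves ambiguity at a universal rate. Any other set can be kept from resolving it. Even when the agent is right and the data are random, her knowledge can multiply her ambiguity by a factor of order $\sqrt N$ for a generic die, and of order $N$ for a fair one.

The results also bear on how the interval should be read. Halpern (2013) suggests that it closes in on the true value while containing it. In his coin example it does converge to that value. However, its width is $O(1/n)$ and it eventually contains the observed frequency of tails, so the probability that it contains the true value tends to 0. Proposition 4.3 suggests a different reading: the width measures how strongly the agent's best estimate responds to the data.

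I have not determined the best constant for the fair die. It would also be interesting to know how $\Gamma(p,E)$ depends on the rational relations among the $p_i$, between the two extremes considered here.
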